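# Lazy Double Oracle for Zero-Sum Games: The Optimal Number of Full-Game Traversals

Claude

*Autonomous unpublished manuscript*

## Abstract

Double oracle methods alternate cheap work in small restricted games with expensive traversals of the full game. Methods that use traversals alone need $\tilde\Theta(\epsilon^{-2/3})$ of them to find an $\epsilon$-Nash equilibrium, with or without randomization. We show that restricted games break this barrier, and we determine by how much. In any two-player zero-sum game with $n$ pure strategy profiles, our Lazy Double Oracle (LDO) needs $O(\epsilon^{-1/2}\log n)$ traversals, up to a factor $\log^{3/2}(\epsilon^{-1}\log n)$. It reads $O(\epsilon^{-7/2}\log n)$ payoffs inside its restricted games and runs in polynomial time on extensive-form games. The exponent $1/2$ is optimal among all algorithms that read $\mathrm{poly}(\epsilon^{-1},\log n)$ individual payoffs. Deterministic algorithms with such a budget still need $\Omega(\epsilon^{-2/3})$ traversals, so the gain requires both restricted games and randomization.

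## 1 Introduction

Most of the cost of solving a large two-player zero-sum extensive-form game (EFG) lies in passes over its tree. Counterfactual Regret Minimization (CFR) makes one pass per iteration (Zinkevich et al., 2007), and an exact best response takes one as well. The number of these traversals needed to reach an $\epsilon$-Nash equilibrium ($\epsilon$-NE) is therefore a basic measure of a solver.

The Double Oracle (DO) family (McMahan et al., 2003; Bošanský et al., 2014; McAleer et al., 2021; Dinh et al., 2022) tries to make traversals rare. It works mainly in a restricted game with few strategies and visits the full game only to find new ones. Tang et al. (2023) formalized this balance in Regret-Minimizing Double Oracle (RMDO), where a frequency function sets the number of restricted-game iterations between visits. Their bounds involve the number of restricted games, which they control only by the size of the game. This leaves the premise of the approach unsettled: *can small restricted games reduce the worst-case number of full traversals, and by how much?*

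There is now a sharp benchmark for this question. With traversals alone, $\tilde O(\epsilon^{-2/3})$ suffice (Karmarkar et al., 2026). This is optimal for deterministic methods (Kornowski and Shamir, 2024) and for randomized ones (Wu and Fang, 2026). Here and below, tildes hide factors polylogarithmic in $1/\epsilon$ and in the number $n$ of pure strategy profiles.

We prove that with restricted games of size $\mathrm{poly}(\epsilon^{-1},\log n)$ the answer becomes $\tilde\Theta(\epsilon^{-1/2})$. After $T$ traversals, exploitability is thus of order $T^{-2}$ rather than $T^{-3/2}$. The upper bound comes from Lazy Double Oracle, which returns to the full game about once every $\epsilon^{-3/2}$ iterations. It makes no assumption on equilibrium support, rank or conditioning. We also prove that deterministic methods gain at most logarithmic factors from such restricted games. To our knowledge, this is the first worst-case guarantee for a DO method that no first-order method can match.

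## 2 Preliminaries

### 2.1 Two-Player Zero-Sum Extensive-Form Games

We consider finite games with perfect recall and payoffs in $[-1,1]$. Normal-form games are the case of one information set per player. In sequence form (von Stengel, 1996), player 1's expected payoff is $u(x,y)=x^\top Uy$. The **exploitability** of $(x,y)$ is

$$\tfrac12\Big(\max_{x'}u(x',y)-\min_{y'}u(x,y')\Big),$$

and an **$\epsilon$-NE** is a pair with exploitability at most $\epsilon\in(0,1]$.

Let $\Pi_1,\Pi_2$ be the sets of reduced pure strategies. Put $\Pi=\Pi_1\times\Pi_2$, $n=|\Pi|\ge3$ and $D=\ln n$. A game with $|S|$ information sets and at most $|A|$ actions at each has $D\le|S|\ln|A|$.

An algorithm knows each player's tree of information sets and accesses $U$ in two ways.

- A **traversal** takes strategies $(x,y)$ and returns $Uy$ and $U^\top x$. These vectors determine all counterfactual values and both best responses. In normal form, this is the usual matrix-vector query.
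- A **payoff query** returns $u(\pi_1,\pi_2)$ for one pure profile. A restricted game with $s$ strategies per player is known after $s^2$ payoff queries.

We treat both players at once through the skew-symmetric matrix $M\in[-1,1]^{\Pi\times\Pi}$ given by

$$M_{(\pi_1,\pi_2),(\pi_1',\pi_2')}=\tfrac12\big(u(\pi_1,\pi_2')-u(\pi_1',\pi_2)\big).$$

The marginals of a distribution $z$ on $\Pi$ have exploitability $\max_i(Mz)_i$. One traversal determines $Mz$ for any $z\ge0$, and two payoff queries determine an entry of $M$. We write $|z|=\sum_iz_i$, and $\delta_i$ for the unit vector of profile $i$.

### 2.2 Regret Minimization Algorithms

Grigoriadis and Khachiyan (1995) solve a game by repeatedly sampling a strategy from multiplicative weights and evaluating all strategies against it. This takes $O(D/\epsilon^2)$ iterations. Mirror prox (Nemirovski, 2004) needs $O(D/\epsilon)$ traversals. Multiplicative weights over the pure strategies of an EFG can be maintained efficiently (Farina et al., 2022).

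We use the standard exponential potential. For $z\in\mathbb R^\Pi_{\ge0}$, let

$$F(z)=\ln\Big(\frac1n\sum_ie^{(Mz)_i}\Big)-\epsilon|z|,\qquad w_z(i)\propto e^{(Mz)_i}.$$

**Lemma 2.1.** *If $F(z)\le-D$, then the marginals of $z/|z|$ form an $\epsilon$-NE.*

*Proof.* Since $F(0)=0$, we have $z\ne0$. Moreover, $\max_i(Mz)_i\le F(z)+D+\epsilon|z|\le\epsilon|z|$. ∎

### 2.3 Double Oracle Methods

Classical DO solves a restricted game and adds best responses to its solution. It can need exponentially many expansions (Zhang and Sandholm, 2024). RMDO divides a run into *time windows*, one per restricted game, and minimizes regret within each window. Its periodic instance computes best responses at fixed intervals, and Tang et al. (2024) adapt the interval to the current restricted game. We keep the windows and the period, but change how strategies enter the restricted game.

Our method builds on three earlier ideas.

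- Estimating payoffs relative to an exactly evaluated reference point is the variance reduction of Carmon et al. (2019).
- Asi et al. (2021) correct approximate exponential weights by rejection sampling. Carmon et al. (2024) observe that this makes the iterates independent of the randomness in a sketch, so the sketch can be reused.
- Re-optimizing over past iterates comes from totally corrective boosting (Warmuth et al., 2006). Karmarkar et al. (2026) also limit the movement of their iterates in order to reuse information about the matrix.

Our main new step is to show that one slowly growing set of $\tilde O(\epsilon^{-1/2})$ fully evaluated pure strategies predicts the payoffs well enough for an entire run.

## 3 Lazy Double Oracle

Within a window, LDO runs sampled multiplicative weights. Drawing the next strategy would normally require the payoff of every strategy against the recent draws, which costs a traversal. LDO instead *forecasts* those payoffs. It uses the forecast only to propose strategies, and it checks each proposal inside the restricted game.

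Fix an integer period $m\ge1$, and set

$$N=\Big\lceil\frac{101D}{\epsilon^2}\Big\rceil,\quad L=4\ln N,\quad a=\Big\lceil\frac1{16\epsilon}\Big\rceil,\quad B=9\epsilon mL,\quad \eta=\frac{\epsilon m}5,\quad \theta_t=\frac{\eta}{m+t}.$$

Window $j$ starts from an **anchor** $z_j$ for which $Mz_j$ is known exactly. Write $w=w_{z_j}$. After the draws $i_0,\dots,i_{t-1}$ of this window, the target distribution for the next draw is

$$p_t(i)\propto w(i)e^{g_t(i)},\qquad g_t=\theta_t\sum_{s<t}M\delta_{i_s}. \tag{1}$$

One coordinate of $g_t$ costs at most $2m$ payoff queries.

LDO also keeps a multiset $\mathcal P$ of **probes**, which are profiles $i$ for which $M\delta_i$ is known from a traversal. Probes are sampled in proportion to $c_j(i)=\max_{s\le j}w_{z_s}(i)$ and are never discarded. The **forecast** of $g_t$ is $\hat g_t=\theta_t\sum_{s<t}r_s$, where

$$r_s=Mw+\frac1B\sum_{i\in\mathcal P}\frac{w(i)}{c_j(i)}\,h_s(i)\,M\delta_i,\qquad h_s(i)=\min\{e^{g_s(i)-g_s(i_s)},2\}-1. \tag{2}$$

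By skew-symmetry, $g_s(i)$ is already known for each probe $i$.

**Algorithm 1: Lazy Double Oracle.** Set $z_0=0$, $c_{-1}=0$ and $\mathcal P=\varnothing$. For $j=0,1,\dots$:

1. **Stop.** If $F(z_j)\le-D$, output $z_j/|z_j|$.
2. **Traverse.** Put $w=w_{z_j}$. Independently for each $i$, add to $\mathcal P$ a Poisson number of copies of $i$, with mean $B(c_j(i)-c_{j-1}(i))$. Use traversals to obtain $Mw$, and $M\delta_i$ for each new probe.
3. **Play the restricted game.** For $t=0,1,\dots$, until this window has had $m$ iterations or $a$ alarms:
   - Propose $i$ with probability proportional to $w(i)e^{\hat g_t(i)}$. Compute $g_t(i)$ and accept with probability $\min\{1,e^{g_t(i)-\hat g_t(i)-1}\}$. Repeat until a proposal is accepted, and call it $i_t$.
   - Draw $i'_t\sim w$ and compute $g_t(i'_t)$. Raise an *alarm* with probability $\tanh^2\big((g_t(i_t)-g_t(i'_t))/2\big)$.
   - Form $r_t$ by (2).
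4. **Anchor.** Let $\Delta=\frac\epsilon{10}\sum_t\delta_{i_t}$ and obtain $M\Delta$ by a traversal. Choose $z_{j+1}\in\operatorname{conv}\{z_0,\dots,z_j,z_j+\Delta\}$ with

$$F(z_{j+1})\le F(z_j+\Delta),\qquad \nabla F(z_{j+1})^\top(z_{j+1}-z_s)\le\epsilon^2\quad\text{for all }s\le j. \tag{3}$$

The restricted game of a window consists of the strategies drawn in Step 3, and every payoff query lies inside it. The choice in (3) follows a deterministic rule that uses neither queries nor probes. Appendix A gives this rule and an implementation for EFGs.

We first analyze the **ideal process**, which is Algorithm 1 with $i_t$ drawn exactly from $p_t$. Probes and forecasts are still formed there, but they do not affect the draws, alarms or anchors.

### 3.1 Number of Restricted Games

Alarms end a window once $p_t$ has drifted too far from $w$. Because the learning rate $\theta_t$ decreases, every such drift also lowers the potential. Windows therefore cannot end early very often.

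**Lemma 3.1.** *Let $m\le\epsilon^{-2}$. With probability at least $1-e^{-4}$, the ideal process stops after at most $N$ iterations and $O\big(D/(\epsilon^2m)+\epsilon mD\big)$ windows.*

The proof is in Appendix B.2.

### 3.2 Number of Probes

Drawing $B$ fresh probes in every window would be too expensive. Condition (3) ensures that all anchor distributions lie under a single measure of small mass, so that $O(BDL^2)$ probes serve the whole run.

**Lemma 3.2.** *In any run, every window $j<N$ that is started satisfies $|c_j|=O(DL^2)$.*

The proof is in Appendix B.3.

### 3.3 Accuracy of the Forecasts

Put $\gamma=1/(\epsilon m)$. To know $g_t$ up to a constant, we need average payoffs to accuracy about $\gamma$. Plain sampling would take $\gamma^{-2}$ probes. However, the alarms keep the average squared Hellinger distance from $w$ of order $\gamma$, and $Mw$ is known exactly. The sampling error is then about $\sqrt{\gamma/B}$, so about $\gamma^{-1}$ probes suffice.

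The forecast need only be accurate for strategies that are likely to be drawn. Let $E_t=\hat g_t-g_t$, and define the **defect** of iteration $t$ in window $j$ as

$$d_{j,t}=\sum_{i:\,|E_t(i)|>1}p_t(i)\,e^{|E_t(i)|}.$$

Set $d_{j,t}=0$ if that iteration does not take place.

**Lemma 3.3.** *Suppose that*

$$16\epsilon L\le1\qquad\text{and}\qquad 7\epsilon^2m(\epsilon m+L)\le1. \tag{4}$$

*Then the ideal process satisfies $\mathbb E\min\{1,d_{j,t}\}\le14e^{-L}$ for all $j$ and $t$.*

The proof is in Appendix B.4. A small defect makes the rejection step nearly exact, which transfers the analysis to the actual algorithm.

**Theorem 3.4.** *Every output of LDO is an $\epsilon$-NE. Under (4), with probability at least $3/4$, LDO stops within $N$ iterations, using*

$$O\Big(\frac{D}{\epsilon^2m}+\epsilon mDL^3\Big)\ \text{traversals}\qquad\text{and}\qquad O\Big(\frac{Dm}{\epsilon^2}\Big)\ \text{payoff queries}.$$

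The proof is in Appendix B.5.

## 4 Optimal Scheme of Frequency Function

A longer period gives fewer windows but requires more probes. We now balance the two costs, and then show that no other method achieves a better exponent.

### 4.1 Choice of the Period

**Theorem 4.1.** *There is a randomized algorithm that, for every two-player zero-sum EFG with perfect recall and every $\epsilon\in(0,1]$, returns an $\epsilon$-NE supported on $O(D/\epsilon^2)$ pure profiles. In expectation, it uses*

$$O\Big(\frac{D}{\sqrt\epsilon}\,\log^{3/2}\frac{2D}{\epsilon}\Big)\ \text{traversals}\qquad\text{and}\qquad O(D\epsilon^{-7/2})\ \text{payoff queries}.$$

*Its expected number of arithmetic operations is polynomial in $1/\epsilon$ and the number of sequences.*

*Proof.* If $16\epsilon L\le1$, take $m=\lfloor(16\epsilon L)^{-3/2}\rfloor$. Then (4) holds, and both traversal terms in Theorem 3.4 are $O(DL^{3/2}/\sqrt\epsilon)$.

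Otherwise, take $m=1$ and omit the probes. Since $\hat g_0=g_0=0$, the algorithm is the ideal process, and each proposal is accepted with probability $1/e$. Lemma 3.1 and Markov's inequality give $O(D/\epsilon^2)$ queries of each kind with probability at least $3/4$. In this case, $D/\epsilon^2=O(DL^{3/2}/\sqrt\epsilon)$.

In both cases, restart whenever a run exceeds its budget. The expected number of runs is at most $4/3$. Appendix A gives the operation count. ∎

### 4.2 Lower Bound for Randomized Methods

**Theorem 4.2.** *There is a constant $c>0$ with the following property. Let $\epsilon\le c$, $K\ge2$ and $R+\epsilon^{-1/2}\le c\,\epsilon^3K/\ln K$. Every randomized algorithm with at most $c/\sqrt\epsilon$ traversals and $R$ payoff queries fails, with probability at least $1/2$, to find an $\epsilon$-NE of some $K\times K$ normal-form game.*

The proof is in Appendix B.6. Any budget $R=\mathrm{poly}(D/\epsilon)$, including that of LDO, meets the condition for a suitable $K=\mathrm{poly}(1/\epsilon)$.

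### 4.3 Lower Bound for Deterministic Methods

The RMDO instances of Tang et al. (2023) are deterministic. The next result shows that no frequency function or restricted-game solver lets such a method match LDO while its restricted games stay small.

**Theorem 4.3.** *Let $K\ge\max\{8T,R+T^2\}$ be even. Every deterministic algorithm with fewer than $T$ traversals and at most $R$ payoff queries has exploitability at least $\frac12(2T)^{-3/2}$ on some $K\times K$ normal-form game.*

The proof is in Appendix B.7. Table 1 collects the results.

| | Traversals only | With $\mathrm{poly}(D/\epsilon)$ payoff queries |
|---|---|---|
| Deterministic | $\tilde\Theta(\epsilon^{-2/3})$ (Kornowski and Shamir, 2024) | $\tilde\Theta(\epsilon^{-2/3})$ (Theorem 4.3) |
| Randomized | $\tilde\Theta(\epsilon^{-2/3})$ (Wu and Fang, 2026) | $\tilde\Theta(\epsilon^{-1/2})$ (Theorems 4.1 and 4.2) |

*Table 1: Worst-case number of traversals needed for an $\epsilon$-NE of a large game. The $\epsilon^{-2/3}$ upper bounds are due to Karmarkar et al. (2026).*

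## 5 Conclusion

Small restricted games, combined with randomization, lower the worst-case number of full-game traversals from $\tilde\Theta(\epsilon^{-2/3})$ to $\tilde\Theta(\epsilon^{-1/2})$. A period of about $\epsilon^{-3/2}$ attains this rate.

These results concern access to the game. We claim no improvement in running time and report no experiments. For EFGs, the bound is informative when $D$ is much smaller than the number of sequences, as in games with many actions and few observations. Our lower bounds do not determine the dependence on $D$, or the fewest payoff queries needed for the faster rate. Both questions remain open.

## References

- Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
- Bošanský, B., Kiekintveld, C., Lisý, V., and Pěchouček, M. An exact double-oracle algorithm for zero-sum extensive-form games with imperfect information. *JAIR*, 2014.
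- Carmon, Y., Jin, Y., Sidford, A., and Tian, K. Variance reduction for matrix games. *NeurIPS*, 2019.
- Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024.
- Dinh, L. C., et al. Online double oracle. *TMLR*, 2022.
- Farina, G., Lee, C.-W., Luo, H., and Kroer, C. Kernelized multiplicative weights for 0/1-polyhedral games. *ICML*, 2022.
- Grigoriadis, M. D. and Khachiyan, L. G. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.
- Karmarkar, I., O'Carroll, L., and Sidford, A. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- Kornowski, G. and Shamir, O. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024 (revised version).
- McAleer, S., Lanier, J., Wang, K., Baldi, P., and Fox, R. XDO: A double oracle algorithm for extensive-form games. *NeurIPS*, 2021.
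- McMahan, H. B., Gordon, G. J., and Blum, A. Planning in the presence of cost functions controlled by an adversary. *ICML*, 2003.
- Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 2004.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Tang, X., Dinh, L. C., McAleer, S., and Yang, Y. Regret-minimizing double oracle for extensive-form games. *ICML*, 2023.
- Tang, X., Wang, C., Ma, C., Bogunovic, I., McAleer, S., and Yang, Y. Sample-efficient regret-minimizing double oracle in extensive-form games. arXiv:2411.00954, 2024.
- von Stengel, B. Efficient computation of behavior strategies. *Games and Economic Behavior*, 1996.
- Warmuth, M. K., Liao, J., and Rätsch, G. Totally corrective boosting algorithms that maximize the margin. *ICML*, 2006.
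- Wu, W. and Fang, C. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
- Zhang, B. H. and Sandholm, T. Exponential lower bounds on the double oracle algorithm in zero-sum games. *IJCAI*, 2024.
- Zinkevich, M., Johanson, M., Bowling, M., and Piccione, C. Regret minimization in games with incomplete information. *NeurIPS*, 2007.

## A Additional Details of Lazy Double Oracle

**Choosing the anchor.** Hoeffding's lemma gives

$$F(z+v)\le F(z)+\nabla F(z)^\top v+\tfrac12\|v\|_1^2.$$

Let $\rho$ be one plus twice the largest mass of a point in the convex hull of Step 4. Start from $z=z_j+\Delta$. While some $s$ violates the second condition in (3), take the first such $s$ and replace $z$ by $z+(\epsilon^2/\rho^2)(z_s-z)$. Each move lowers $F$ by at least $\epsilon^4/(2\rho^2)$, and $|F|\le\rho$ on the hull. Within $N$ iterations, $\rho=O(D/\epsilon)$, so polynomially many moves suffice. The vector $Mz$ is always a convex combination of known vectors.

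**Extensive-form implementation.** As a function of the profile, each vector $Mz$ is the sum of a linear function of player 1's sequence-form strategy and one of player 2's. The same holds for $r_t$ and $\hat g_t$. Such a vector is stored as one number per sequence.

A distribution proportional to the exponential of such a vector is a product across the players. Its normalizer, its sequence-form marginals and a sample are obtained by dynamic programming on each player's tree of information sets (Farina et al., 2022). The recursion sums over the actions at an information set and multiplies over the information sets that follow a sequence.

To generate the new probes, draw a $\mathrm{Poisson}(B)$ number of samples from $w$, and keep each sample $i$ with probability $(1-c_{j-1}(i)/w(i))_+$. Thus no step enumerates $\Pi$. We count exponentials, logarithms and basic random draws as arithmetic operations.

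## B Proofs

### B.1 An Auxiliary Lemma

For distributions $p$ and $w$, let $\kappa=\sum_i\sqrt{p(i)w(i)}$. Jensen's inequality gives

$$\|\sqrt p-\sqrt w\|_2^2=2(1-\kappa)\le-2\ln\kappa\le\mathrm{KL}(p\|w). \tag{5}$$

Write $\|h\|_w^2=\sum_lw(l)h(l)^2$.

**Lemma B.1.** *Let $p\propto we^g$, and draw $i\sim p$ and $i'\sim w$ independently. Put*

$$\chi=\mathbb E\tanh^2\frac{g(i)-g(i')}2,\qquad h(l)=\min\{e^{g(l)-g(i)},2\}-1,\qquad y(l)=w(l)(1+h(l)).$$

*Then $\chi\le2\,\mathrm{KL}(p\|w)$, $\ \|p-\mathbb Ey\|_1\le3\chi$, and $\mathbb E\|h\|_w^2\le6\chi$.*

*Proof.* Let $P(l,i)=p(l)w(i)$ and $Q(l,i)=w(l)p(i)$, so that $P/Q=e^{g(l)-g(i)}$. Swapping the two arguments exchanges $P$ and $Q$. Hence

$$\chi=\sum Q\Big(\frac{P-Q}{P+Q}\Big)^2=\frac12\sum\frac{(P-Q)^2}{P+Q}\le\sum(\sqrt P-\sqrt Q)^2=2(1-\kappa^2)\le4(1-\kappa).$$

With (5), this proves the first claim.

Next, $\mathbb Ey(l)=\sum_i\min\{P,2Q\}$ and $p(l)=\sum_iP$. Therefore

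$$\|p-\mathbb Ey\|_1=\sum(P-2Q)_+,\qquad \mathbb E\|h\|_w^2=\sum Q\big(\min\{P/Q,2\}-1\big)^2.$$

The other two claims follow by putting $s=P/Q$ in the inequalities

$$(s-2)_+\le\frac98\cdot\frac{(s-1)^2}{s+1},\qquad(\min\{s,2\}-1)^2\le3\cdot\frac{(s-1)^2}{s+1}.$$

Both are immediate for $0\le s\le2$. For $s\ge2$, they reduce to $(s-5)^2\ge0$ and $(3s-1)(s-2)\ge0$. ∎

In the ideal process, let $\chi_t$ and $y_t$ denote these quantities at iteration $t$, and let $\xi_t\in\{0,1\}$ indicate an alarm. Write $\mathbb E_t$ for expectation given the past. Then $\mathbb E_t\xi_t=\chi_t$.

### B.2 Proof of Lemma 3.1

Consider a window with $\tau\le m$ iterations. Define

$$\phi(x)=\ln\sum_iw(i)e^{(Mx)_i},\qquad x_t=\theta_t\sum_{s<t}\delta_{i_s},\qquad Y_t=p_t^\top M\delta_{i_t},\qquad K_t=\mathrm{KL}(p_t\|w).$$

Then $K_t=p_t^\top Mx_t-\phi(x_t)$, $\ |x_t|\le\eta/2$, and

$$x_{t+1}-x_t=\frac{\eta\delta_{i_t}-x_t}{m+t+1}.$$

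By Hoeffding's lemma, $\phi(x_t+v)\le\phi(x_t)+p_t^\top Mv+\|v\|_1^2/2$. Therefore

$$(m+t+1)\phi(x_{t+1})\le(m+t)\phi(x_t)+\eta Y_t-K_t+2\eta^2/m. \tag{6}$$

Put $\beta=\eta/(2m)=\epsilon/10$. We have $\Delta=\frac{m+\tau}{2m}x_\tau$. Since $\phi$ is convex and $\phi(0)=0$, it follows that $\phi(\Delta)\le\frac{m+\tau}{2m}\phi(x_\tau)$. Summing (6) and using (3),

$$F(z_{j+1})-F(z_j)\le\phi(\Delta)-\epsilon\beta\tau\le\sum_{t<\tau}\Big(\beta Y_t-\frac{K_t}{2m}-6\beta^2\Big). \tag{7}$$

Skew-symmetry gives $\mathbb E_tY_t=0$, and $|Y_t|\le1$. By Cauchy–Schwarz, Hoeffding's lemma and Lemma B.1,

$$\mathbb E_te^{\beta Y_t+\xi_t/(8m)}\le e^{\beta^2}\Big(1+\frac{\chi_t}{2m}\Big)^{1/2}\le e^{\beta^2+K_t/(2m)}.$$

Let $Z_t=\beta Y_t+\xi_t/(8m)-K_t/(2m)-\beta^2$. The exponential of the running sum of the $Z_t$, taken across all windows, is a nonnegative supermartingale. By Ville's inequality, this sum never exceeds $4$, with probability at least $1-e^{-4}$.

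Assume this event, and suppose that window $j$ is started. Let $N_j$ and $X_j$ count the iterations and alarms before it. Summing (7) gives

$$-D<F(z_j)\le4-\frac{X_j}{8m}-\frac{\epsilon^2N_j}{20}.$$

Thus $N_j\le20(D+4)/\epsilon^2$ and $X_j\le8m(D+4)$. The process therefore stops, after at most $20(D+4)/\epsilon^2+m\le N$ iterations. Each completed window has $m$ iterations or $a$ alarms, so

$$j\le N_j/m+X_j/a=O\big(D/(\epsilon^2m)+\epsilon mD\big).\qquad∎$$

### B.3 Proof of Lemma 3.2

Write $w_s=w_{z_s}$. For $s<s'\le j$, the definition of $F$ gives

$$\mathrm{KL}(w_{s'}\|w_s)=F(z_s)-F(z_{s'})+\nabla F(z_{s'})^\top(z_{s'}-z_s).$$

By (3) and (5),

$$\|\sqrt{w_{s'}}-\sqrt{w_s}\|_2^2\le F(z_s)-F(z_{s'})+\epsilon^2. \tag{8}$$

We now use the dyadic argument of the Rademacher–Menshov inequality. For each $q\ge0$ with $2^q\le j$, define $b_q\ge0$ by

$$b_q(i)^2=\sum_{r\ge1:\ r2^q\le j}\Big(\sqrt{w_{r2^q}(i)}-\sqrt{w_{(r-1)2^q}(i)}\Big)^2.$$

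Since $F(z_0)=0$ and $F(z_s)>-D$ for $s\le j$, the bounds (8) telescope to $\|b_q\|_2^2\le D+N\epsilon^2=O(D)$.

The binary expansion of any $s\le j$ splits $[0,s]$ into dyadic intervals, at most one of each length. Hence $\sqrt{w_s}\le\sqrt{w_0}+\sum_qb_q$ in every coordinate. The same bound holds for $\sqrt{c_j}$, so

$$|c_j|^{1/2}\le1+\sum_q\|b_q\|_2=O(L\sqrt D).\qquad∎$$

### B.4 Proof of Lemma 3.3

Call the draws, alarms and anchors of the ideal process its *trajectory*. The trajectory does not depend on the probes, so we may generate it first. Given the trajectory, the multiplicities $n_i$ of the probes in window $j$ are independent Poisson variables with means $Bc_j(i)$. By (4), we have $L\le a\le1/(8\epsilon)$.

**Step 1: the alarms control the drift.** Let $\tau$ be the length of window $j$. Since $\|h_s\|_w^2\le1$, Lemma B.1 gives

$$\mathbb E_se^{-\xi_s}\le e^{-\chi_s/2},\qquad\mathbb E_se^{\|h_s\|_w^2}\le e^{12\chi_s}.$$

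Apply Ville's inequality to the two resulting supermartingales, and use $\sum_{s<\tau}\xi_s\le a$. Outside an event of probability $2e^{-L}$,

$$\sum_{s<\tau}\chi_s\le2(a+L)\le4a,\qquad\sum_{s<\tau}\|h_s\|_w^2\le12\sum_{s<\tau}\chi_s+L\le49a. \tag{9}$$

Let $G$ be the event that iteration $(j,t)$ takes place and (9) holds. This event depends only on the trajectory.

Put $\bar y_s=\mathbb E_sy_s$, and split the error as $E_t=E^{(1)}+E^{(2)}+E^{(3)}$, where

$$E^{(1)}=\theta_t\sum_{s<t}M(\bar y_s-p_s),\qquad E^{(2)}=\theta_t\sum_{s<t}M\big(y_s-\delta_{i_s}-\bar y_s+p_s\big),\qquad E^{(3)}=\theta_t\sum_{s<t}(r_s-My_s).$$

We use $\theta_t\le\epsilon/5$ and $t\theta_t\le\eta/2$ throughout.

**Step 2: the error from clipping.** On $G$, Lemma B.1 gives

$$\|E^{(1)}\|_\infty\le(\epsilon/5)\cdot12a\le1/3.$$

**Step 3: the error from the draws.** Every coordinate of $M(y_s-\delta_{i_s})$ lies in $[-3,3]$. Hence $\|E^{(2)}\|_\infty\le3\eta$. For each coordinate $l$, apply the Azuma–Hoeffding inequality to the sum stopped at $\tau$. Conditionally on the start of the window,

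$$\Pr\big[t<\tau,\ |E^{(2)}(l)|>1/3\big]\le2\exp\Big(-\frac{(5/(3\epsilon))^2}{18m}\Big)\le2\exp\Big(-\frac1{7\epsilon^2m}\Big)\le2e^{-4\eta-L}.$$

The last inequality uses (4). Let $H$ be the set of coordinates with $|E^{(2)}(l)|>1/3$. Since $\|g_t\|_\infty\le\eta/2$, we have $p_t\le e^\eta w$. Averaging the preceding bound over $l\sim w$ yields

$$\mathbb E\big[\mathbf 1_G\,p_t(H)\big]\le2e^{-3\eta-L}. \tag{10}$$

**Step 4: the error from the probes.** Fix a trajectory in $G$ and a coordinate $l$. Let $f=\sum_{s<t}h_s$. Then $\|f\|_\infty\le t$, and $\|f\|_w^2\le49ma$ by (9) and Cauchy–Schwarz. By (2),

$$E^{(3)}(l)=\sum_i\big(n_i-Bc_j(i)\big)b_i,\qquad b_i=\frac{\theta_tw(i)f(i)M_{li}}{Bc_j(i)}.$$

Because $w\le c_j$,

$$|b_i|\le\frac{\eta}{2B}=\frac1{90L},\qquad\sum_iBc_j(i)b_i^2\le\frac{\theta_t^2\|f\|_w^2}{B}\le\frac1{36L}.$$

The Poisson moment generating function, with $e^x-1-x\le x^2$ for $|x|\le1$, now gives $\mathbb Ee^{\pm6LE^{(3)}(l)}\le e^L$. Consequently,

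$$\mathbb E\Big[e^{|E^{(3)}(l)|}\,\mathbf 1\{|E^{(3)}(l)|>1/3\}\Big]\le2e^Le^{-(6L-1)/3}\le3e^{-L}. \tag{11}$$

**Step 5: combining the errors.** Keep the trajectory fixed, and consider the expectation over the probes of $e^{|E_t(l)|}\mathbf 1\{|E_t(l)|>1\}$.

- If $l\notin H$, then $|E_t(l)|>1$ forces $|E^{(3)}(l)|>1/3$. By (11), the expectation is at most $e^{2/3}\cdot3e^{-L}\le6e^{-L}$.
- If $l\in H$, it is at most $e^{1/3+3\eta}(e^{1/3}+3e^{-L})\le3e^{3\eta}$.

Weight these bounds by $p_t(l)$ and apply (10). This gives $\mathbb E[\mathbf 1_Gd_{j,t}]\le12e^{-L}$. Adding the probability that (9) fails completes the proof. ∎

### B.5 Proof of Theorem 3.4

LDO knows $Mz_j$ exactly, so Lemma 2.1 shows that every output is an $\epsilon$-NE.

Consider an iteration with defect $d$. Proposals have probabilities proportional to $p_te^{E_t}$, so the accepted profile has law

$$q(i)\propto p_t(i)\min\{1,e^{E_t(i)+1}\}.$$

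The normalizer is at most one. Thus $q\ge p_t$ wherever $E_t\ge-1$, and the total variation distance between $q$ and $p_t$ is at most $\min\{1,d\}$. If $d\le1/2$, a proposal is accepted with probability

$$\frac{\sum_ip_t(i)\min\{e^{E_t(i)},e^{-1}\}}{\sum_ip_t(i)e^{E_t(i)}}\ge\frac{(1-d)/e}{e+d}\ge\frac1{18}.$$

Couple LDO with the ideal process, using a maximal coupling for each $i_t$ and the same randomness for the probes and alarms. The first $N$ windows contain at most $N^2$ pairs $(j,t)$. By Lemma 3.3, the probability that the two processes separate there, or that some defect exceeds $1/2$, is at most $3\cdot14N^2e^{-L}=42/N^2$.

Outside this event and the failure event of Lemma 3.1, LDO stops within the stated numbers of iterations and windows. Its costs are then bounded as follows.

- Each window uses two traversals, in addition to those for its new probes.
- By Lemma 3.2, the first $N$ windows create $O(BDL^2)=O(\epsilon mDL^3)$ probes in expectation.
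- Among the first $N$ iterations, those with defect at most $1/2$ make at most $18N$ proposals in expectation. Each proposal, and each draw $i'_t$, costs at most $2m$ payoff queries.

By Markov's inequality, each of the two random counts exceeds ten times its bound with probability at most $1/10$. The total failure probability is at most $e^{-4}+42/N^2+1/5<1/4$. ∎

### B.6 Proof of Theorem 4.2

We hide a chain of strategies, in the style of classical first-order lower bounds (Nemirovski and Yudin, 1983), under weak Gaussian noise.

**The game.** Let $r=\lfloor(10\epsilon)^{-1/2}\rfloor$. Put $a_1=1$, and choose distinct $a_2,\dots,a_r$ uniformly from $\{2,\dots,K\}$. Define

$$C_s=\delta_{a_{s+1}}\delta_{a_s}^\top-\delta_{a_s}\delta_{a_{s+1}}^\top,\qquad P_q=\frac1r\big(\delta_1\mathbf 1^\top-\mathbf 1\delta_1^\top\big)+\sum_{s=1}^qC_s,\qquad P=P_{r-1}.$$

Let $W$ be skew-symmetric, with independent standard Gaussian entries above the diagonal. The payoff matrix is $U=(P+\sigma W)/2$, where $\sigma=\epsilon/(3\sqrt{\ln K})$. With probability at least $1-K^{-2}$, all entries of $\sigma W$ are at most $\epsilon$ in absolute value, and then $U$ has entries in $[-1,1]$.

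Assume this event, and let $(x,y)$ be an $\epsilon$-NE. Since $x^\top Ux=0$, we have $\max_i(Uy)_i\le2\epsilon$, and hence $\max_i(Py)_i\le5\epsilon$. The rows along the chain telescope:

$$\sum_{s=1}^{r-1}(Py)_{a_s}=\frac{1+y(a_1)}r-y(a_{r-1})-y(a_r).$$

As $5\epsilon r\le1/(2r)$, it follows that

$$y(a_{r-1})+y(a_r)\ge\frac1{2r}. \tag{12}$$

**A comparison experiment.** Fix the algorithm's random seed and enforce its budget on every transcript. A traversal amounts to two products with $U$. For small $c$, the algorithm therefore requests at most $r-3$ products.

Identify skew-symmetric matrices with their upper triangles. Each query reveals the projection of $P+\sigma W$ onto a new subspace $V$, orthogonal to all subspaces revealed earlier. Its dimension is at most $K$ for a product and at most $1$ for a payoff query. Given the chain and the past, this projection is Gaussian on $V$, with mean $\operatorname{proj}_VP$ and covariance $\sigma^2I$.

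In the comparison experiment, replace the mean by $\operatorname{proj}_VP_q$, where $q$ counts the products requested so far, including the current query if it is a product. Each omitted link $C_s$, $s>q$, is a signed coordinate vector. The squared projections of all coordinate vectors onto $V$ sum to $\dim V$. There are two cases.

- When the $q$-th product is chosen, the past depends on the chain only through $a_1,\dots,a_q$. Both ends of $C_s$ are still uniform among the unused indices, so $\mathbb E\|\operatorname{proj}_VC_s\|^2\le K/\binom{K-r}2$.
- When a payoff query is chosen, the past depends only on $a_1,\dots,a_{q+1}$. Given also $a_1,\dots,a_s$, the index $a_{s+1}$ is uniform among the unused ones, so $\mathbb E\|\operatorname{proj}_VC_s\|^2\le1/(K-r)$.

In both cases, Cauchy–Schwarz gives $\mathbb E\|\operatorname{proj}_V(P-P_q)\|^2=O(r^2/K)$. By the chain rule, the KL divergence of the comparison experiment from the true one, as joint laws of the chain and the transcript, is

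$$O\Big(\frac{(R+r)r^2}{K\sigma^2}\Big)=O\Big(\frac{(R+r)\ln K}{K\epsilon^3}\Big)=O(c).$$

In the comparison experiment, the output depends on the chain only through $a_1,\dots,a_{r-2}$. The left side of (12) therefore has expectation at most $2/(K-r)$, and (12) holds with probability at most $4r/(K-r)$. By Pinsker's inequality, it holds in the true experiment with probability at most $4r/(K-r)+O(\sqrt c)$. For small $c$, this is below $1/2-K^{-2}$. Hence some matrix with entries in $[-1,1]$ makes the algorithm fail with probability at least $1/2$. ∎

### B.7 Proof of Theorem 4.3

As in Kornowski and Shamir (2024), we build the matrix in response to the queries. To accommodate payoff queries, we place each update in rows that have not been read.

Treat the output as traversal $T$, adding dummy traversals if needed. Let $d=K/2\ge4T$ and $\lambda=(2T)^{-1/2}$. For a column strategy $y=(y^+,y^-)$, put $\hat y=y^+-y^-$. These vectors fill the unit $\ell_1$ ball of $\mathbb R^d$.

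Start with $U_0=0$ and $f_0=\lambda\mathbf 1\in\mathbb R^K$. At traversal $t$, with query $(x_t,y_t)$, proceed as follows.

1. Let $b_t$ be a vertex of the polytope of vectors in $[-1,1]^d$ orthogonal to $\hat y_1,\dots,\hat y_t$ and $b_1,\dots,b_{t-1}$. There are fewer than $2T$ equations, so at least $d/2$ coordinates of $b_t$ are $\pm1$. Put $f_t=(b_t,-b_t)$.
2. Take $t$ rows untouched by earlier payoff queries and updates, which is possible because $K\ge R+T^2$. Choose a nonzero vector $v_t$ supported on them and orthogonal to $x_1,\dots,x_{t-1}$. Scale it so that an entry of largest absolute value equals $1$.
3. Set $U_t=U_{t-1}+\frac12v_t(f_{t-1}-f_t)^\top$. Answer all queries with $U_t$ until the next traversal.

For $s>t$, we have $v_s^\top x_t=0$ and $(f_{s-1}-f_s)^\top y_t=0$. No update changes an entry that has been read. Thus all answers agree with $U=U_T$. The $v_t$ have disjoint supports, so the entries of $U$ lie in $[-1,1]$.

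The vector $\hat y^*=\lambda\sum_tb_t/\|b_t\|_2^2$ satisfies

$$\|\hat y^*\|_1\le\sqrt d\,\lambda\sqrt{2T/d}=1.$$

A corresponding strategy $y^*$ has $f_t^\top y^*=\lambda$ for all $t$, so $Uy^*=0$. Hence $\min_yx_T^\top Uy\le0$.

On the other hand, $\sum_t\frac12(f_{t-1}-f_t)^\top y_T=\lambda/2$, and each of the $T$ summands is a coordinate of $Uy_T$. Hence $\max_i(Uy_T)_i\ge\lambda/(2T)=(2T)^{-3/2}$. The exploitability of $(x_T,y_T)$ is at least half of this value. ∎
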